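# Ternary Signatures Are Asymptotically Optimal for Peeling 2L-tons in Multilevel Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multilevel group testing, a test reports the number of defective items in its pool, capped at $L$. The peeling decoder of Abdalla, Reisizadeh and Pedarsani rests on a binary signature with $2\lceil\log n\rceil$ rows, which identifies the last defective item in a bin of at most $2L$ defective items once the others are known. We ask how short a binary signature with this zero-error guarantee can be. Writing the item index in base three gives $3\lceil\log_3 n\rceil\approx1.893\log n$ rows for every $L$. For $L=1$, the optimality of this construction is the Erdős–Katona conjecture on cancellative families, which is false. We prove that its constant is optimal in the limit of many levels, where $n\to\infty$ first and then $L\to\infty$. As a consequence, the Erdős–Katona bound holds in fractional form: a family of subsets of an $h$-set has at most $3^{h/3}$ members if the symmetric difference of any two distinct members has fractional cover number $2$. We also show, for every fixed $L$, that bins of $L+1$ items need $(1.709\ldots+o(1))\log n$ rows, which is tight, and that bins of $2L+1$ items need at least $(3.106-o(1))\log n$ rows.**

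## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few defective items among $n$ by testing pools of items. In the multilevel model, a test returns the smaller of $L$ and the number of defective items in the pool.

Abdalla, Reisizadeh and Pedarsani [2] gave a fast decoder for this model by extending SAFFRON [3]. Items are placed in bins, and each bin is tested according to a signature matrix. A bin with $\ell$ defective items is called an $\ell$-ton. Their key lemma says that a signature made of the binary index and its complement reveals the last item of any $\ell$-ton with $\ell\le 2L$, once the other items are known. Thus doubling the length of the index doubles the range of the tests.

The number of tests in the scheme is proportional to the length of the signature. This raises two questions. What is the true price of reaching $2L$? And is $2L$ a real boundary, or only a feature of complementation?

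### A. Our Contributions

Let $R(L,\ell)$ be the best asymptotic ratio $(\log n)/h$ for a binary signature with $h$ rows that resolves, without error, all bins with at most $\ell$ defective items. The lemma of [2] gives $R(L,2L)\ge 1/2$. Our main result (Theorem 2) implies
$$\lim_{L\to\infty}R(L,2L)=\frac{\log 3}{3}=0.5283\ldots$$
The construction is elementary, and the work lies in the converse, which applies to arbitrary binary signatures. It also yields a fractional Erdős–Katona theorem with no error term (Corollary 1).

We further show that $R(L,L+1)=\log(3/2)$ and $R(L,2L+1)\le\log(5/4)$ for every $L$ (Theorem 3). So the rate drops by an absolute constant just after $L$, and again just after $2L$.

These results concern worst-case resolution of one bin. They are not lower bounds on the total number of tests in an arbitrary group testing scheme.

### B. Related Work

Multilevel tests are a case of semi-quantitative group testing [4]. Recent results for the related threshold model appear in [5].

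For $L=1$ and $\ell=2$, our signatures are the cancellative families of extremal set theory. Erdős and Katona [6] conjectured that their growth rate is $3^{1/3}$. Shearer [7] disproved this. The true rate is $3/2$, by the upper bound of Frankl and Füredi [8] and the construction of Tolhuizen [9]. The version for two families was recently settled by Fang and Huang [10]; see also Chang [11]. For $L=1$ and larger $\ell$ one obtains $(\ell-1)$-cancellative families [12]–[14].

We know of no earlier converse for $L\ge2$. For the families of Corollary 1, we know of no earlier exponential improvement on the bound $(3/2)^h$ that they inherit from cancellative families. Corollary 1 also contains the Moon–Moser bound $3^{h/3}$ on the number of maximal independent sets in a graph with $h$ vertices [15].

Theorem 3 adapts the counting arguments of [8] and [13]. Theorem 2 needs a different method. It uses a random ordering, in the tradition of Lubell [16], and greedy covers in the spirit of the container method [17]. Its analytic part draws on the Moore–Shannon inequality [18], on Lifshitz's almost monotone functions and one-sided noise [19], and on an elementary estimate of Friedgut–Kalai–Naor type [20].

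### C. Notation

We write $[h]=\{1,\dots,h\}$, $\log$ for the binary logarithm, and $H$ for the binary entropy function in bits. Relative entropy, in nats, is denoted by $\mathrm{KL}$. Given a finite set $B$, assign independent uniform labels in $[0,1]$ to its elements, and let $X_s$ be the set of elements with label at most $s$. The law of $X_s$ is $\pi_s$.

## II. Problem Statement

A signature is a binary $h\times n$ matrix with distinct columns. We identify it with the family $\mathcal F\subseteq 2^{[h]}$ of its column supports, and we call the elements of $[h]$ rows.

Suppose that a bin holds known defective items $A_1,\dots,A_t$ and one unknown defective item $B$. Row $v$ returns
$$\min\Big\{L,\ \mathbf 1[v\in B]+\sum_{i=1}^t\mathbf 1[v\in A_i]\Big\}.$$
Two candidates $B$ and $C$ give the same results exactly when the known items saturate every row of $B\triangle C$.

**Definition 1.** The family $\mathcal F$ is *$(L,\ell)$-resolving* if there are no distinct $B,C,A_1,\dots,A_t\in\mathcal F$, with $t\le\ell-1$, such that every row of $B\triangle C$ lies in at least $L$ of the sets $A_i$.

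Let $n^*(h,L,\ell)$ be the largest size of such a family, and put
$$R(L,\ell)=\limsup_{h\to\infty}\frac{\log n^*(h,L,\ell)}{h}.$$
This rate is nonincreasing in $\ell$, and it equals $1$ for $\ell\le L$.

## III. Review of Known Signatures

In [2], [3], the block of the signature that identifies item $i$ consists of the binary expansion of $i-1$ followed by its complement. Two more blocks of the same form guard against false detections, and we do not consider them here. Each item uses exactly one row of each complementary pair. Hence $2L-1$ known items cannot saturate both rows of a pair, and $R(L,2L)\ge1/2$.

For classical tests the optimum is known.

**Theorem 1 ([8], [9]).** *The largest family in $2^{[h]}$ with no distinct members $A,B,C$ satisfying $B\triangle C\subseteq A$ has size $(3/2)^{h+o(h)}$. In particular, $R(1,2)=\log(3/2)$.*

## IV. Main Results

We first describe the ternary signature and state the converse. We then prove an inequality for Boolean functions and deduce the converse from it.

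### A. The Ternary Signature

Write each item index with $\lceil\log_3n\rceil$ ternary digits. Give each digit position three rows, and place the item in the row named by its digit.

**Lemma 1.** *The ternary signature is $(L,2L)$-resolving for every $L$. Given the column sum of the known items, the unknown item is found in $\mathcal O(\log n)$ operations.*

*Proof:* The known items contribute at most $2L-1$ in total to each triple of rows, so they saturate at most one of the three. In an unsaturated row, subtracting the known count from the result shows whether the unknown item is present. Two rows of a triple determine the digit. ■

**Example 1.** Let $n=9$ and $L=2$, and let the known items be $00$, $01$ and $10$. Their column sum is $(2,1,0\mid2,1,0)$. Suppose that the results are $(2,1,0\mid2,1,1)$. Neither unsaturated row of the first triple has changed, so the first digit is $0$. The last row of the second triple has increased, so the unknown item is $02$.

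### B. The Converse

**Theorem 2.** *For every $\epsilon>0$ there are $\delta>0$ and $L_0$ such that, whenever $L\ge L_0$ and $(2-\delta)L\le\ell\le2L$,*
$$\frac{\log3}{3}\le R(L,\ell)\le\frac{\log 3}{3}+\epsilon .$$

The fractional cover number of a set $D$ is the least total of nonnegative weights on the members of $\mathcal F$ that gives each element of $D$ weight at least $1$. For $D=B\triangle C$ it is at most $2$, since $B$ and $C$ cover $D$. Cancellativity is the requirement that one member does not suffice. Its fractional strengthening restores the conjectured bound.

**Corollary 1.** *Let $\mathcal F\subseteq2^{[h]}$. If $B\triangle C$ has fractional cover number $2$ for all distinct $B,C\in\mathcal F$, then $|\mathcal F|\le3^{h/3}$. Equality is attained whenever $3$ divides $h$.*

*Proof:* By linear programming duality, the hypothesis says that each $B\triangle C$ carries nonnegative weights $w$ of total $2$ with $w(A)\le1$ for all $A\in\mathcal F$. This property passes to products of copies of $\mathcal F$ on disjoint ground sets: use the weights from one factor in which the two members differ.

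The property implies that the family is $(L,2L)$-resolving for every $L$, since a violation would give $2L\le\sum_iw(A_i)\le2L-1$. Thus $(\log|\mathcal F|)/h\le R(L,2L)$ for all $L$, and Theorem 2 applies. The ternary signature attains equality. ■

The maximal independent sets of any graph satisfy the hypothesis: put weight $1$ on each end of an edge between $B\setminus C$ and $C\setminus B$.

The plan for Theorem 2 is as follows. The rows arrive at random times. To each member $B$ we attach an event that forbids each row outside $B$ to arrive during certain periods.

- Early on, a row is forbidden if it is compatible with the part of $B$ that has already arrived.
- Later, a row that survived the early phase is forbidden if it is incompatible with the part of $B$ that is still to arrive.

The resolving property makes these events nearly disjoint. Almost all of them have probability at least about $3^{-h/3}$, because a row is most costly when its compatibility is decided by a single element of $B$. The next subsection makes this last statement precise.

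### C. An Inequality for Almost Monotone Functions

We need two facts about one-sided noise. Part (a) is standard [19], and the case $(s,s')=(1/4,1/2)$ of part (b) appears in [10], [11]. We claim no novelty for either.

**Lemma 2.** *Let $0<s\le s'<1$ and $\rho^2=s(1-s')/(s'(1-s))$.*

*(a) For real functions $f,\psi$ on $2^B$,*
$$\operatorname{Cov}\big(f(X_s),\psi(X_{s'})\big)^2\le\operatorname{Var}f(X_s)\sum_{j\ge1}\rho^{2j}W_j,$$
*where $W_j$ is the Fourier weight of $\psi$ at degree $j$ under $\pi_{s'}$.*

*(b) Let $\nu$ be a law on $2^B$. Obtain $\nu'$ from it by adding each missing element independently with probability $(s'-s)/(1-s)$. Then*
$$\mathrm{KL}(\nu'\|\pi_{s'})\le\frac{\ln s'}{\ln s}\,\mathrm{KL}(\nu\|\pi_s).$$

*Proof:* The events $u\in X_s$ and $u\in X_{s'}$ have correlation $\rho$. Expanding in the two Fourier bases and applying Cauchy–Schwarz gives (a).

Contraction of relative entropy tensorizes [21], so in (b) we may take $|B|=1$. By continuity we may assume that $\nu$ has full support. Let $s$ increase while the law evolves as described. Its density with respect to $\pi_s$ has a constant value $c$ at $\emptyset$ and a value $cy$ at $B$, where $m:=1-s+sy=1/c$. Direct calculation gives
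$$\mathrm{KL}=c\,(sy\ln y-m\ln m),\qquad \frac{d}{ds}\mathrm{KL}=-c\,(y-1-\ln y).$$
So $\mathrm{KL}/\ln(1/s)$ is nonincreasing provided that, for each $s$ and all $y>0$,
$$\Phi(y):=s\ln(1/s)(y-1-\ln y)-sy\ln y+m\ln m\ge0,\qquad m=1-s+sy.$$
We have $\Phi(1)=\Phi'(1)=\Phi'(\infty)=0$ and
$$\Phi''(y)=\frac{s}{y^2}\Big(\ln\frac1s-\frac{(1-s)y}{m}\Big).$$
The bracket decreases in $y$ and is positive at $y=1$. Hence $\Phi'\le0$ on $(0,1]$ and $\Phi'\ge0$ on $[1,\infty)$, so $\Phi\ge0$. ■

Fix integers $M\ge2$ and $k\ge1$. Put $N=Mk$, $\omega=(\ln2)/k$ and $t_j=j\omega$. Given arrival times $\tau=(\tau_u)_{u\in B}$, let
$$Y_j(\tau)=\{u\in B:\tau_u\le t_j\},\qquad S_j(\tau)=B\setminus Y_j(\tau).$$
The *cost* of a function $f:2^B\to\{0,1\}$ is
$$c(f,\tau)=\omega\sum_{j=0}^{k-1}\big(1-f(Y_j)\big)+\omega\sum_{j=k}^{N-1}\big(1-f(Y_k)\big)f(S_j).\tag{1}$$
It never exceeds $M$.

Let $\sigma$ have independent exponential coordinates of rate $1$. Let $\sigma^u$ be $\sigma$ with its coordinate $u$ multiplied by $8/9$. Put
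$$G_k=\{1-e^{-t_j}:1\le j\le k\}\cup\{e^{-t_j}:k\le j\le N\}\subseteq(0,\tfrac12],$$
so that $|G_k|\le N$. The *defect* of $f$ is
$$d_k(f)=\max_{s<s'\text{ in }G_k}\Pr\big(f(X_s)=1,\ f(X_{s'})=0\big).$$

**Lemma 3.** *For every $M\ge2$ and $\xi>0$ there are $k$ and $d\in(0,1]$ with the following property. For every finite $B$ and every $f:2^B\to\{0,1\}$ with $d_k(f)\le d$, we have $\mathbb E\,c(f,\sigma)\le1+\xi$. Moreover, at least one of the following holds:*

*(i) $\mathbb E\,c(f,\sigma)\le\frac89\ln3+\xi$;*

*(ii) $\mathbb E\,c(f,\sigma^u)\le\frac89+\xi$ for some $u\in B$.*

*Proof:* **Step 1: passing to a limit.** Suppose not. Then for each $k=2,4,8,\dots$ there is a counterexample $f$ with $d_k(f)\le k^{-2}$.

Write $\mu(s)=\mathbb Ef(X_s)$. For $u\in B$, let $f_0$ and $f_1$ be the restrictions of $f$ with $u$ absent and present, and let $\mu_0(s)$ and $\mu_1(s)$ be their means. Their defects are $\mathcal O(1/k)$, since $\min G_k=\Omega(1/k)$. Along a subsequence, one of two cases always holds.

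- *Case A:* some $u$, which we fix, has $\min\{\mu_0(\frac12),\mu_1(\frac12)\}\le\frac29$.
- *Case B:* no $u$ has this property.

The grids $G_k$ are nested, and their union $G$ is dense in $(0,\frac12]$. Pass to a further subsequence along which $\mu$ converges on $G$, as do $\mu_0$ and $\mu_1$ in Case A. From now on these letters denote the limits. They are nondecreasing, and we extend them to the points outside $G$ by left limits.

Since the defects tend to zero, the step functions formed by the grid means converge at every continuity point of the limits. By bounded convergence on $[0,M\ln2]$, the bounds below on the summands of (1) therefore give integral bounds on the limit superior of the expected cost. We substitute $s=1-e^{-t}$ in the first sum and $s=e^{-t}$ in the second. The second integral may be extended down to $s=0$, since its integrand is nonnegative.

**Step 2: the general bound.** Apply Lemma 2(a) with $\psi=f$. In the limit, the covariance equals $\mu(s)(1-\mu(s'))$. Hence
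$$\mu(s)(1-\mu(s'))\le\rho^2\mu(s')(1-\mu(s))\qquad(s<s').$$
Put $x=s/(1-s)$ and define $z(x)\in[0,\infty]$ by $\mu/(1-\mu)=xz^2$. The inequality says that $z(x)$ is nondecreasing.

Now let $\psi(Z)=f(Z)-f(B\setminus Z)$. The set $S_k(\sigma)$ is uniform, and for $j\ge k$,
$$(1-f(Y_k))f(S_j)=f(S_j)\psi(S_k)+f(S_j)(1-f(S_k)).$$
The last term has mean at most $d_k(f)$. The function $\psi$ is odd and $|\psi|\le1$. So its Fourier weight lies on odd degrees and totals at most $1$.

Suppose that $W_1\le1-2\eta$ along the sequence, where $0\le\eta\le\frac12$. This is always true with $\eta=0$. For $s'=\frac12$ we have $\rho^2=x$, and
$$\sum_j\rho^{2j}W_j\le x\big(W_1+x^2(1-W_1)\big)\le x\gamma^2,\qquad\gamma:=1-\eta(1-x^2).$$
By Lemma 2(a), $\mathbb E f(S_j)\psi(S_k)$ is at most $\gamma\sqrt{x\mu(1-\mu)}$ in the limit. Consequently
$$\limsup\mathbb E\,c(f,\sigma)\le\int_0^{1/2}\Big(\frac{1-\mu}{1-s}+\gamma\sqrt{\frac{\mu(1-\mu)}{s(1-s)}}\Big)ds=\int_0^1\frac{1+\gamma z(x)}{(1+x)(1+xz(x)^2)}\,dx.\tag{2}$$

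For fixed $x$, the last integrand is unimodal in $z$. Its peak $z^*(x)$ solves $(\gamma/x)(1-xz^2)=2z$. Since $\gamma/x$ decreases on $(0,1]$, the continuous function $z^*$ is decreasing.

Let $x_0=\sup\{x:z(x)\le z^*(x)\}$ and $z_0=z^*(x_0)$. If the set is empty, take $x_0=0$ and $z_0=\infty$. For every $x\ne x_0$, the value $z_0$ lies between $z(x)$ and $z^*(x)$. Replacing $z(x)$ by the constant $z_0$ therefore cannot decrease (2).

For constant $z=\infty$ the integral is zero. For finite constant $z$ it equals
$$J(z)-\eta z\int_0^1\frac{1-x}{1+xz^2}\,dx\ \le\ J(z)-\frac{3\eta z}{2(3+z^2)},\qquad J(z):=\frac{\ln\frac{1+z^2}{2}}{z-1},\tag{3}$$
where $J(1)=1$ and the inequality is Jensen's. The number $J(z)$ is the average of $2y/(1+y^2)$ between $1$ and $z$. So $J\le1$, and $J$ increases on $[0,1]$ and decreases on $[1,\infty)$. Taking $\eta=0$ gives $\limsup\mathbb E\,c(f,\sigma)\le1$.

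**Step 3: Case B gives (i).** The degree-one coefficient $\hat\psi(u)$ is the difference of the means of $f_1$ and $f_0$ under the uniform law. Hence $\alpha:=\max_u|\hat\psi(u)|\le\frac79$. We claim that $W_1\le\frac56$.

If $\alpha\ge\frac12$, take a maximizing $u$ and write $\psi=\psi'+\chi_u\psi''$, where $\chi_u=\pm1$ and $\psi',\psi''$ do not depend on $u$. Then $|\psi'|+|\psi''|\le1$, so $\mathbb E\psi'^2\le\mathbb E|\psi'|\le1-\alpha$. Thus
$$W_1\le\alpha^2+1-\alpha\le\tfrac{67}{81}<\tfrac56.$$

If $\alpha<\frac12$, let $\Lambda$ be the linear part of $\psi$. Then $\mathbb E\Lambda^2=W_1=\mathbb E\psi\Lambda\le\mathbb E|\Lambda|$. Using $1+\cos\pi y\le\frac{\pi^2}{2}(|y|-1)^2$, we obtain
$$1-W_1\ge\mathbb E(|\Lambda|-1)^2\ge\frac{2}{\pi^2}\Big(1+\prod_u\cos\pi\hat\psi(u)\Big)\ge\frac2{\pi^2}>\frac16.$$

We may therefore take $\eta=\frac1{12}$ in (3).

- For $z\le\frac23$, the bound is at most $J(\frac23)=3\ln\frac{18}{13}<0.9763$.
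- For $\frac23\le z\le\frac92$, it is at most $1-\frac{3}{124}<0.9759$.
- For $z\ge\frac92$, it is at most $J(\frac92)<0.68$.

All three values are below $\frac89\ln3=0.97654\ldots$

**Step 4: Case A gives (ii).** Let $a=\lim_{s\uparrow1/2}\mu_0(s)$, so that $a\le\mu_0(\frac12)$. For $s<\frac12$ in $G$, conditioning the defect event on $u\in X_{1/2}\setminus X_s$ shows that $\mu_0(s)\le\mu_1(\frac12)$. Hence $a\le\frac29<2^{-17/8}$.

Take $s<s'$ in $G$ with $\mu_0(s)>0$, and apply Lemma 2(b) to $\pi_s$ conditioned on $f_0=1$. Under $\nu'$, the probability that $f_0=1$ tends to $1$. By data processing,
$$\ln\frac1{\mu_0(s')}\le\frac{\ln s'}{\ln s}\ln\frac1{\mu_0(s)}.$$
Letting $s'\uparrow\frac12$ gives
$$\mu_0(s)\le a^{\log(1/s)}\le a(2s)^{17/8}\qquad(s<\tfrac12).\tag{4}$$

Put $\beta(s)=\max\{a,1-\mu_1(s)\}$, which is nonincreasing. We bound the summands of $c(f,\sigma^u)$ by conditioning on whether $u$ has arrived. In the first sum, the mean of a summand is at most
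$$(1-s)^{9/8}(1-\mu_0)+\big(1-(1-s)^{9/8}\big)\beta.$$
In the second sum, $u\in S_j$ with probability $s^{9/8}$. In that event $u\notin Y_k$, and the conditional mean is at most $\min\{1-\mu_0(\frac12),\mu_1(s)\}\le1-\beta$. So the mean of a summand is at most
$$s^{9/8}(1-\beta)+(1-s^{9/8})\mu_0.$$
Integrating these bounds against $ds/(1-s)$ and $ds/s$, respectively, gives
$$\limsup\mathbb E\,c(f,\sigma^u)\le\frac89+\int_0^{1/2}\beta\Big(\frac1{1-s}-q\Big)ds+\int_0^{1/2}\mu_0\Big(\frac1s-q\Big)ds,\tag{5}$$
where $q(s)=s^{1/8}+(1-s)^{1/8}$ and $\int_0^{1/2}q=\frac89$.

The function $\frac1{1-s}-q$ is convex and vanishes at $0$. Its integral over $[0,\frac12]$ is $\ln2-\frac89<-0.195$. Its integral over every initial subinterval is therefore nonpositive. Since $\beta-a$ is nonnegative and nonincreasing, the first integral in (5) is at most $-0.195a$.

By (4) and $q\ge2s^{1/8}$, the second integral is at most
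$$a\int_0^{1/2}(2s)^{17/8}\Big(\frac1s-2s^{1/8}\Big)ds=a\Big(\frac8{17}-\frac4{13}2^{-1/8}\Big)\le0.189a.$$
So the right side of (5) is at most $\frac89$.

In both cases the functions far along the subsequence satisfy the lemma, a contradiction. ■

### D. Proof of Theorem 2

Call a set *rare* if it lies in fewer than $2L+2$ members of $\mathcal F$, and *popular* otherwise. Let $r(B)$ be the probability that a uniformly random subset of $B$ is rare.

**Lemma 4.** *For fixed $L$ and $\xi>0$, at most $(5/4)^{h+o(h)}$ members of any family $\mathcal F\subseteq2^{[h]}$ have $r(B)\ge\xi$.*

*Proof:* Let $B$ be such a member and let $h$ be large. By Hoeffding's inequality, the rare sets $Z\subseteq B$ with $|Z|\le|B|/2+h^{2/3}$ have total probability at least $\xi/2$. Each has probability $2^{-|B|}\le4^{h^{2/3}-|Z|}$. Now sum over $B$. Each rare set is counted at most $2L+1$ times, and $\sum_{Z\subseteq[h]}4^{-|Z|}=(5/4)^h$. ■

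The lower bound in Theorem 2 follows from Lemma 1. For the upper bound, choose constants in the following order.

1. Let $\xi=\min\{\epsilon,1\}/14$, and choose $M\ge2$ with $H(2^{1-M})\le\xi$.
2. Take $k$ and $d$ from Lemma 3, and let $N=Mk$.
3. Choose $\theta>0$, with $1/\theta$ an integer, such that $(k+1)H(\theta)\le\xi$ and $5MN^3\theta\le\xi d$.
4. Let $m=2N+1+1/\theta$, and let $\theta_i=\theta^{m+1-i}$ for $i\in[m]$.

For a positive integer $g$, define recursively
$$P_i=\sum_{i'<i}p_{i'},\qquad n_i=2P_i+g+2,\qquad p_i=n_i/\theta_i.$$
By linearity, $P_{2N+1}=\Gamma\cdot(g+2)$ for a constant $\Gamma$ that depends only on $\epsilon$. Put $\delta=1/(\Gamma+1)$ and $g=\lfloor\delta L\rfloor-2$. If $L\ge L_0:=8/\delta$ and $\ell\ge(2-\delta)L$, then $g\ge1$ and
$$P_{2N+1}\le L-g,\qquad2(L-g)\le\ell-1.\tag{6}$$
Fix such $L$ and $\ell$. Let $\mathcal F\subseteq2^{[h]}$ be $(L,\ell)$-resolving, with $h$ large.

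**Greedy covers.** For each $Y\subseteq[h]$ and each level $i\in[m]$, build a list of members, starting from the empty list. Let $U$ be the set of rows that lie in at least $n_i$ listed members. As long as some unlisted $A\supseteq Y$ has $|A\setminus U|>\theta_ih$, append the first such $A$ in a fixed order of $\mathcal F$. Call the final list $\mathcal A_i(Y)$ and the final set $U_i(Y)$.

Each step increases the sum of the row counts, truncated at $n_i$, by more than $\theta_ih$. Hence
$$|\mathcal A_i(Y)|\le p_i,\qquad|A\setminus U_i(Y)|\le\theta_ih\ \text{ for every unlisted member }A\supseteq Y.\tag{7}$$
The covers are almost monotone:
$$|U_{i'}(Y')\setminus U_i(Y)|\le2\theta h\qquad\text{whenever }i<i'\text{ and }Y\subseteq Y'.\tag{8}$$
Indeed, each row of $U_{i'}(Y')$ lies in at least $n_{i'}-p_i\ge n_{i'}/2$ members of $\mathcal A_{i'}(Y')\setminus\mathcal A_i(Y)$. There are at most $n_{i'}/\theta_{i'}$ such members, and each has at most $\theta_ih$ rows outside $U_i(Y)$.

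**The events.** Give the rows independent exponential times $\tau_v$ of rate $3/8$, and let $V_j=\{v:t_j<\tau_v\le t_{j+1}\}$. For $B\in\mathcal F$, define $Y_j,S_j\subseteq B$ as before, and set
$$D_j=\begin{cases}U_m(Y_j)\setminus B,&0\le j<k,\\[2pt] U_m(Y_k)\setminus\Big(B\cup\bigcap_{i\le2N}U_i(S_j)\Big),&k\le j<N.\end{cases}$$
Let $E_B$ be the event that the following three conditions hold:

- (E1) $V_j\cap D_j=\emptyset$ for all $j<N$;
- (E2) $|S_N|\le2^{1-M}h$;
- (E3) $S_k$ is popular.

**Lemma 5.** *For every outcome $\tau$, at most $2^{2\xi h+\mathcal O(1)}$ of the events $E_B$ occur.*

*Proof:* Fix $\tau$. For a member $B$ whose event occurs, define its *record* to consist of $S_N$ and the sets $B\setminus U_m(Y_j)$ for $0\le j\le k$.

We have $Y_0=\emptyset$. Given $Y_j$, there are at most $p_m+2^{H(\theta)h}$ choices for $B\setminus U_m(Y_j)$, by (7). For $j<k$, condition (E1) gives $V_j\cap U_m(Y_j)\subseteq B$. So this choice determines $B\cap V_j$, and hence $Y_{j+1}$. By (E2), the number of records is at most
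$$\big(p_m+2^{H(\theta)h}\big)^{k+1}\,2^{H(2^{1-M})h}\le2^{2\xi h+\mathcal O(1)}.$$

Suppose that distinct $B$ and $C$ have the same record. They then share $Y_k$ and $S_N$, and they agree outside $U_m(Y_k)$. Thus
$$B\triangle C\subseteq U_m(Y_k)\cap(V_k\cup\dots\cup V_{N-1}).$$
By (E3), both $B\setminus C$ and $C\setminus B$ are popular. By (E1), for $k\le j<N$ and all $i\le2N$,
$$(C\setminus B)\cap V_j\subseteq U_i(S_j^B),\qquad(B\setminus C)\cap V_j\subseteq U_i(S_j^C),\tag{9}$$
where the superscript names the member.

Enumerate the $2(N-k)$ sets on the left sides of (9) as $T_1,T_2,\dots$, in order of nonincreasing $j$. If $T_i=(C\setminus B)\cap V_j$, take $\mathcal A_i(S_j^B)$ as the $i$th list. If $T_i=(B\setminus C)\cap V_j$, take $\mathcal A_i(S_j^C)$.

From the $i$th list delete $B$, $C$ and all members of earlier lists. This removes at most $P_i+2$ members. Then give each remaining member a partner, which contains $C\setminus B$ in the first case and $B\setminus C$ in the second.

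This produces at most $P_{2N+1}\le L-g$ pairs. Add further pairs, each with one member containing $B\setminus C$ and one containing $C\setminus B$, until there are exactly $L-g$. Popularity lets us choose all these members distinct from one another and from $B$ and $C$.

Consider a row $v\in T_i$.

- Every added pair covers $v$ at least once.
- So does every pair from a list $i'\ge i$. Such a list comes from a slot no later than that of $v$, so either the listed member or its partner contains $v$.
- At most $P_i$ pairs come from earlier lists.
- By (9), at least $n_i-P_i-2$ pairs from list $i$ cover $v$ twice.

Hence $v$ is covered at least $(L-g)-P_i+(n_i-P_i-2)=L$ times. We have used $2(L-g)\le\ell-1$ members, which contradicts Definition 1. So the record determines the member. ■

**Lemma 6.** *For all sufficiently large $h$, every $B\in\mathcal F$ with $r(B)<\xi$ satisfies $\Pr(E_B)\ge\xi\,3^{-h/3}e^{-8\xi h}$.*

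*Proof:* **Choice of a level.** By telescoping over the $1/\theta$ levels with $2N<i<m$, one of them satisfies
$$\sum_{s\in G_k}\mathbb E\big(|U_i(X_s)|-|U_{i+1}(X_s)|\big)\le N\theta h,$$
where $X_s\subseteq B$. Fix this $i$. By (8),
$$\sum_{s\in G_k}\mathbb E|U_i(X_s)\setminus U_{i+1}(X_s)|\le3N\theta h.$$
A second use of (8) gives $\mathbb E|U_i(X_{s'})\setminus U_i(X_s)|\le(3N+2)\theta h$ for $s<s'$ in $G_k$.

For $v\notin B$, define $f_v(X)=\mathbf 1[v\notin U_i(X)]$. Summing over pairs $s<s'$ gives $\sum_vd_k(f_v)\le2N^3\theta h$. So at most $\xi h/M$ rows have $d_k(f_v)>d$. Call these rows *exceptional*.

Lemma 3 applies to every other row $v\notin B$. If (ii) holds for $f_v$, *attach* $v$ to one element $u$ that witnesses it. Otherwise call $v$ *free*. Call $u\in B$ *fast* if at least two rows are attached to it, and *slow* otherwise.

**Change of measure.** Let $\mathbf Q$ be the law of the times on $B$ obtained by setting $\tau_u=\sigma_u$ for slow $u$ and $\tau_u=\frac89\sigma_u$ for fast $u$. Let $I$ be the natural logarithm of the density of $\mathbf Q$ with respect to the original law. Under $\mathbf Q$, it is a sum of independent terms, each of variance at most $1$. The mean of a term is $\ln\frac83-\frac58$ for slow $u$ and $\ln3-\frac23$ for fast $u$.

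The sets $D_j$ depend only on the times on $B$. Let $\varphi_v=\omega\,|\{j:v\in D_j\}|\le M$ be the total time forbidden to $v\notin B$. View $\tau_v$ as the first point of a Poisson process of rate $3/8$. It then avoids the forbidden slots with conditional probability at least $e^{-3\varphi_v/8}$. Hence
$$\Pr(E_B)\ge\mathbb E_{\mathbf Q}\Big[\mathbf 1_{\text{(E2), (E3)}}\exp\Big(-I-\frac38\sum_{v\notin B}\varphi_v\Big)\Big].\tag{10}$$

**Comparison with the cost.** We have $Y_j(\sigma)\subseteq Y_j(\tau)$ and $S_j(\tau)\subseteq S_j(\sigma)$. Let $e_v$ be the sum of the probabilities of the events
$$v\in U_m(Y_j(\tau))\setminus U_i(Y_j(\sigma))\qquad(0\le j\le k),$$
$$v\in U_i(S_j(\sigma))\setminus U_{i'}(S_j(\tau))\qquad(k\le j<N,\ i'\le2N).$$
By (8), $\sum_ve_v\le4N^2\theta h$. If none of these events occurs, then $\varphi_v\le c(f_v,\sigma)$ term by term. Thus
$$\mathbb E_{\mathbf Q}\varphi_v\le\mathbb E\,c(f_v,\sigma)+Me_v.$$

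If $v$ is attached to a fast element $u$, make the same comparison with $\sigma^u$ in place of $\sigma$. Each event then depends on a single pair $(Y_j(\sigma^u),Y_j(\tau))$. The law of this pair differs from that of $(Y_j(\sigma),Y_j(\tau))$ only at $u$, which now lies in both sets or in neither. The probability of neither is unchanged. The probability of both is $1-e^{-9t_j/8}\le\frac98(1-e^{-t_j})$. So each event becomes at most $\frac98$ times as likely, and
$$\mathbb E_{\mathbf Q}\varphi_v\le\mathbb E\,c(f_v,\sigma^u)+\tfrac98Me_v.$$

**Summation.** We now bound $\mathbb E_{\mathbf Q}\big(I+\frac38\sum_v\varphi_v\big)$. The exceptional rows, the terms involving $e_v$, and the additive errors in Lemma 3 each contribute at most $\xi h$ in total. Group the remaining terms as follows.

- A free row contributes at most $\frac38\cdot\frac89\ln3=\frac13\ln3$.
- A slow element with no attached row contributes $\ln\frac83-\frac58<0.356<\frac13\ln3$.
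- A slow element and its one attached row contribute at most $\ln\frac83-\frac14<0.731<\frac23\ln3$.
- A fast element and its $b\ge2$ attached rows contribute at most $\ln3+\frac{b-2}{3}\le\frac{b+1}{3}\ln3$.

Every group contributes at most $\frac13\ln3$ per row. Therefore
$$\mathbb E_{\mathbf Q}\Big(I+\frac38\sum_v\varphi_v\Big)\le\Big(\frac{\ln3}{3}+3\xi\Big)h.$$

Since $\mathbb E_{\mathbf Q}I\ge0$, the nonnegative variable $\frac38\sum_v\varphi_v$ has mean at most $h$. By Markov's inequality, it is at most its mean plus $4\xi h$ with probability at least $4\xi/(1+4\xi)\ge3\xi$.

By Chebyshev's inequality, both (E2) and $I\le\mathbb E_{\mathbf Q}I+\xi h$ hold with probability $1-o(1)$, uniformly in $B$. Condition (E3) fails with probability less than $\xi$, because $S_k(\tau)$ lies in the uniform subset $S_k(\sigma)$ of $B$.

All these conditions thus hold together with $\mathbf Q$-probability at least $\xi$. The lemma follows from (10). ■

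Summing $\Pr(E_B)$ over $B$ and using Lemmas 4–6, we obtain
$$|\mathcal F|\le(5/4)^{h+o(h)}+\xi^{-1}\,3^{h/3}\,e^{8\xi h}\,2^{2\xi h+\mathcal O(1)}.$$
Since $5/4<3^{1/3}$, this gives $R(L,\ell)\le\frac13\log3+14\xi\le\frac13\log3+\epsilon$. Theorem 2 is proved. ■

## V. The Jumps After $L$ and $2L$

**Theorem 3.** *For every $L\ge1$, we have $R(L,L+1)=\log\frac32$ and $R(L,2L+1)\le\log\frac54$.*

For $L=1$, these statements are Theorem 1 and Füredi's bound [13].

*Proof:* If $L$ known items saturate $B\triangle C$, then each of them contains it. So the families of Theorem 1 are $(L,L+1)$-resolving.

For the converse, let $\mathcal F$ be $(L,L+1)$-resolving, and suppose that $a$ of its members have size $b$ and lie in a set $W$. Count the ordered triples $(A,B,C)$ of these members with $B\triangle C\subseteq A$. Cauchy–Schwarz, applied to the traces on $W\setminus A$, gives at least $a^32^{b-|W|}$ triples.

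Exactly $a^2$ triples have $B=C$. If $B\ne C$, then $A\notin\{B,C\}$ because the sizes are equal, so there are at most $L-1$ choices of $A$. Hence $a\le L2^{|W|-b}$.

If $2b>h$, taking $W=[h]$ gives at most $L2^{h/2}$ members of size $b$. Otherwise, averaging over the sets $W$ of size $2b$ bounds their number by
$$L2^b\binom hb\Big/\binom{2b}{b}\le L(h+1)\binom hb2^{-b}\le L(h+1)(3/2)^h.$$
Summing over $b$ proves the first claim.

Now let $\mathcal F$ be $(L,2L+1)$-resolving. For each $Y\subseteq[h]$, at most one member $B\supseteq Y$ has $B\setminus Y$ popular. Indeed, if $B$ and $C$ both did, we could saturate $B\triangle C$ with $L$ further members containing $B\setminus Y$ and $L$ others containing $C\setminus Y$.

Suppose that $r(B)<\frac13$. With probability at least $\frac16$, a uniform $Y\subseteq B$ has $|Y|\le|B|/2$ and $B\setminus Y$ popular. Each such $Y$ has probability at most $4^{-|Y|}$. So at most $6(5/4)^h$ members have $r(B)<\frac13$, and Lemma 4 bounds the rest. ■

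Table I collects the resulting signature lengths.

| Bin size $\ell$ | Range of $L$ | Rows per $\log n$, that is, $1/R(L,\ell)$ |
|---|---|---|
| $\ell\le L$ | every $L$ | $1$ |
| $\ell=L+1$ | every $L$ | $1.709\ldots$ |
| $L+1\le\ell\le2L$ | every $L$ | between $1.709\ldots$ and $1.892\ldots$ |
| $\ell=2L$ | $L\to\infty$ | tends to $1.892\ldots$ |
| $\ell\ge2L+1$ | every $L$ | at least $3.106\ldots$ |

TABLE I: Optimal length of a zero-error binary signature. The signature of [2] has constant $2$ for $\ell\le2L$.

## VI. Conclusion

Resolving $2L$-tons without error costs $3/\log3$ rows per bit of the item index in the limit of many levels, and an explicit signature with a fast decoder attains this constant. Going one item further costs a constant factor more for every $L$. The converse also shows that the Erdős–Katona bound, which fails for cancellative families, holds for their fractional counterpart.

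Our proof gives no explicit rate of convergence, because Lemma 3 uses compactness. It also leaves $R(L,2L)$ undetermined for each fixed $L\ge2$. In particular, we do not know whether the ternary signature is already optimal at $L=2$.
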